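# Monotonic designs on the isotherms of an Ornstein-Uhlenbeck sheet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measurement along isotherms is a standard motivation for observing an Ornstein-Uhlenbeck sheet on a monotonic set. We ask how large a monotonic set an isotherm of the sheet itself contains, when the set may be chosen with full knowledge of the field. On a compact rectangle, almost surely and for all levels strictly between the extremes of the field, the maximal Hausdorff dimension is a universal constant $\gamma$. This constant is the growth exponent of the longest common subsequence of two independent simple random walks. We prove $3/4\le\gamma<1$, but do not determine its numerical value. Regular sets are much smaller. An arc with a tangent everywhere meets each isotherm in dimension at most $1/2$. The largest equidistant monotonic design with small spacing $\delta$ that lies on some isotherm has a number of points of order $\log(1/\delta)$.

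## 1 Introduction

Equidistant designs are optimal for the trend of an Ornstein-Uhlenbeck (OU) process on an interval (Kiseľák and Stehlík, 2008). Baran and Stehlík (2015) carried this over to the OU sheet by restricting the design to a *monotonic set*, that is, a set in which any two points satisfy $(s-s')(t-t')\ge0$. Their designs obey the strict form of this requirement.

**Condition D.** *The design points $(s_1,t_1),\dots,(s_n,t_n)$ satisfy $s_1<\dots<s_n$ and $t_1<\dots<t_n$.*

Their leading example is a series of measurements on an isotherm of a temperature field, and they model the temperature by the sheet. This raises a question of compatibility. *If the temperature is an OU sheet, how large a monotonic set does one of its isotherms contain?*

The closest earlier work concerns the Brownian sheet. Its level sets have dimension $3/2$ (Adler, 1978). Dalang and Mountford (1996) proved that a Jordan arc in a level set is nowhere differentiable, which excludes monotonic curves. For additive Brownian motion, the local model of the sheet, they found Jordan curves in the level sets (Dalang and Mountford, 2001). These results concern whole curves and do not give the size of disconnected monotonic subsets.

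Related questions have been studied for other random objects. Fractal percolation contains no directed crossing (Chayes, 1995) and is purely unrectifiable (Buczolich et al., 2021). Increasing subsequences have been studied for a single random walk (Angel et al., 2017) and for Brownian separable permutons (Borga et al., 2024). We know of no earlier result on the size of monotonic subsets of level sets of a sheet, or on the common subsequence exponent of two walks.

Section 2 fixes the model and Section 3 gives a motivating example. Sections 4, 5 and 6 treat equidistant designs, designs on differentiable curves and arbitrary monotonic designs. Section 7 draws consequences for the design criterion, and Section 8 concludes. All theorems are proved in the Appendix.

## 2 Statistical Model

Let $Y$ be a continuous Gaussian field with constant mean $\theta$ and
$$\operatorname{Cov}\big(Y(s,t),Y(s',t')\big)=\sigma^2\exp\big(-\alpha|s-s'|-\beta|t-t'|\big),\qquad \alpha,\beta,\sigma>0 .$$
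The design space $\mathcal X=[a_1,b_1]\times[a_2,b_2]$ has nonempty interior. The *isotherm* at level $x$ is
$$\mathcal I_x=\{z\in\mathcal X:Y(z)=x\}.$$

List a finite monotonic set in increasing order. Its *gaps* are
$$g_i=\alpha(s_{i+1}-s_i)+\beta(t_{i+1}-t_i),$$
and its *length* is $\sum g_i$. For a fixed design satisfying Condition D, Baran and Stehlík (2015) show that the information on $\theta$, with $\sigma=1$, is
$$M_\theta=1+\sum_i\tanh(g_i/2).\tag{2.1}$$
For a given length and number of points, it is largest when the gaps are equal.

A set is *strictly monotonic* if all its finite subsets satisfy Condition D. Hausdorff dimension is denoted by $\dim_H$. All sets below may depend on the realization of $Y$.

## 3 Motivating example: measurement along a prescribed path

Choose an increasing segment in advance and record where it meets $\mathcal I_x$. On the segment, $Y$ is an OU process. The recorded set, if nonempty, therefore has dimension $1/2$ almost surely.

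A heuristic count suggests that one can do better after seeing the field. An isotherm meets about $\delta^{-3/2}$ squares of a grid of mesh $\delta$. By the argument of Erdős and Szekeres (1935), about $\delta^{-3/4}$ of them form an increasing or a decreasing chain. However, such a chain may run along rows and columns, and chains at different meshes need not be nested. The count also gives no upper bound. The following sections settle these points.

## 4 Equidistant designs only

Let $N^{\rm eq}(\delta)$ be the largest number of points of a design that satisfies Condition D, has all gaps equal to $\delta$, and lies on a single isotherm of any level.

**Theorem 1.** *There are constants $0<c<C$ such that almost surely, for all sufficiently small $\delta$,*
$$c\log(1/\delta)\le N^{\rm eq}(\delta)\le C\log(1/\delta).$$
*Moreover, every finite monotonic subset of an isotherm whose gaps are at most $\delta$ has length at most $C\delta\log(1/\delta)$.*

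Thus designs of the optimal form, with small spacing, fit only into tiny parts of an isotherm.

## 5 Designs on differentiable curves only

A set $E$ has a *tangent* at $z\in E$ if some line $\ell$ through $z$ satisfies $\operatorname{dist}(w,\ell)=o(|w-z|)$ as $w\to z$ in $E$.

**Theorem 2.** *Almost surely, for every $x$ and every $E\subset\mathcal I_x$, the points at which $E$ has a tangent form a set of Hausdorff dimension at most $1/2$. In particular, an arc with a tangent everywhere meets every isotherm in dimension at most $1/2$.*

By Section 3 the bound is sharp. In terms of dimension, a differentiable arc fitted to the field does no better than a segment chosen in advance. A rectifiable arc has a tangent almost everywhere, so it meets every isotherm in zero length.

## 6 Arbitrary monotonic designs

For an integer $M\ge2$, an *$M$-crossing* is a simple random walk from $0$, stopped on leaving $(-M,M)$ and conditioned to stop at $M$. The *word* of a walk is the sequence of directed edges it traverses. Let $\xi_M$ be the length of the longest common subsequence of the words of two independent $M$-crossings, and put
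$$\gamma:=\sup_{M\ge2}\frac{\log \mathsf E\,\xi_M}{2\log M}.\tag{6.1}$$

Let $N_x(\delta)$ be the largest number of points of a design in $\mathcal I_x$ that satisfies Condition D and has all gaps at least $\delta$.

**Theorem 3.** *Almost surely the following hold.*

*(a) We have $\sup_xN_x(\delta)\le\delta^{-\gamma-o(1)}$ as $\delta\to0$, and every monotonic subset of every isotherm has upper box dimension at most $\gamma$.*

*(b) For every $x$ with $\min_{\mathcal X}Y<x<\max_{\mathcal X}Y$, the isotherm $\mathcal I_x$ contains a compact, strictly monotonic set of Hausdorff dimension $\gamma$, and $N_x(\delta)=\delta^{-\gamma+o(1)}$.*

**Theorem 4.** *The constant $\gamma$ satisfies*
$$3/4\le\gamma<1 .$$
*If $L_n$ is the length of the longest common subsequence of $(S_0,\dots,S_n)$ and $(S'_0,\dots,S'_n)$, for two independent simple random walks from $0$, then $\log L_n/\log n\to\gamma$ almost surely.*

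A monotonic set lies on a Lipschitz curve. Theorems 2–4 therefore show that passing from differentiable to Lipschitz curves raises the attainable dimension from $1/2$ to at least $3/4$.

## 7 Applications to design

**Crowding.** By Theorem 3(a), an $n$-point design on an isotherm that satisfies Condition D has a gap of at most $n^{-1/\gamma+o(1)}$. Since $\gamma<1$, this is smaller by a power of $n$ than the spacing of the optimal design.

**Loss of efficiency.** Evaluate (2.1) for such a design as though it had been fixed in advance. Put $\Lambda=\alpha(b_1-a_1)+\beta(b_2-a_2)$. Optimal monotonic designs have $M_\theta\to1+\Lambda/2$ as $n\to\infty$.

By Theorem 1 there is a random $\delta>0$ such that each of these designs on an isotherm has length at most $\Lambda/2$ or has a gap exceeding $\delta$. Hence
$$M_\theta\le1+\Lambda/2-\min\{\Lambda/4,\ \delta/2-\tanh(\delta/2)\}.$$
The loss persists for every level and every number of points.

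## 8 Conclusions

At spacing $\delta$, the best isotherm carries only of order $\log(1/\delta)$ equidistant monotonic design points. If the gaps need only be at least $\delta$, every isotherm at an intermediate level carries $\delta^{-\gamma+o(1)}$ points. The exponent depends on neither the parameters, the region nor the level.

We have not found the numerical value of $\gamma$, nor decided whether $\gamma>3/4$. By (6.1), a single $M$ with $\mathsf E\,\xi_M>M^{3/2}$ would prove the strict inequality.

## A Appendix

### A.1 Preliminaries

After rescaling, the field is a centred field $X$ on the plane with covariance $e^{-|s-s'|-|t-t'|}$. Distances use the maximum norm. A *$\delta$-square* is a closed square of the lattice $\delta\mathbb Z^2$, and its *corner* is its lower left vertex. The letters $c,C$ denote positive constants.

A probability is *negligible* if it is $O(\delta^q)$ for every $q$, where $\delta$ is the small parameter at hand. We often take a union of polynomially many negligible events and apply the Borel–Cantelli lemma along the dyadic values $\delta=2^{-k}$. We then say that a property holds *eventually*.

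We use Dudley's bound and the Borell–TIS inequality (Adler and Taylor, 2007), and standard facts on Brownian motion and dimension (Mörters and Peres, 2010).

**Oscillation.** Since $\operatorname{Var}(X(z)-X(z'))\le4|z-z'|$, a square $Q$ of side $r\le1$ satisfies
$$\mathsf P(\operatorname{osc}_QX>\lambda\sqrt r)\le Ce^{-c\lambda^2}.\tag{A.1}$$
In particular, $X$ is locally Hölder continuous of every order below $1/2$.

**Local additivity.** For $z=(s,t)$ and $u,v\ge0$ put
$$B_z(u)=X(s+u,t)-X(z)+\int_0^uX(s+a,t)\,da,$$
$$B'_z(v)=X(z)-X(s,t+v)-\int_0^vX(s,t+a)\,da .$$
These are Brownian motions with variance parameter $2$. The first is uncorrelated with the field on $\{s'\le s\}$, and the second with the field on $\{t'\le t\}$. So they are independent of each other and of the field on the lower left quadrant at $z$.

Except with probability negligible in $r$,
$$\sup_{0\le u,v\le r}\big|X(z+(u,v))-X(z)-B_z(u)+B'_z(v)\big|\le r^{0.9}.\tag{A.2}$$
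Indeed, the error consists of the two integrals and the rectangular increment of $X$. As a process in $(u,v)$, the latter has increments of variance at most $Cr(|u-u'|+|v-v'|)$. All three terms therefore have suprema with Gaussian tails on the scale $r$.

**Skeletons.** The *skeleton* of a Brownian motion or simple random walk on an equally spaced lattice is the sequence of lattice points it visits, with immediate repetitions deleted. It is a simple random walk on that lattice. For a random walk and the lattice $M\mathbb Z$, the pieces between skeleton times are, given the skeleton, independent $M$-crossings up to translation and reflection. This is the branching structure used by Barlow and Perkins (1988).

Put $\rho(h)=h^2\log^2(1/h)$. Splitting time into independent blocks of length $h^2$ shows that, except with probability negligible in $h$, a Brownian motion satisfies
$$\operatorname{osc}_IB>4h\quad\text{for every interval }I\subset[0,1]\text{ of length }\rho(h).\tag{A.3}$$
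Skeleton steps of mesh $h$ in $[0,1]$, and the initial waiting time, then last less than $\rho(h)$.

The next lemma rests on sectorial local nondeterminism (Khoshnevisan and Xiao, 2007). It also holds with the coordinates exchanged.

**Lemma 1.** *Let $m\ge2$, $m\delta\le1$, and $z_i=(s_0+i\delta,t_i)$ for $1\le i<m$, with arbitrary $t_i$. Let $\mathcal G$ be generated by the field outside the strip $s_0<s<s_0+m\delta$. For $\lambda\ge1$ put*
$$V=\sup_x\#\{i:|X(z_i)-x|\le\lambda\sqrt\delta\}.$$
*Then $\mathsf P(V>y\lambda\sqrt m\mid\mathcal G)\le C_q\,m\,y^{-q}$ for all $y\ge1$ and integers $q\ge1$.*

*Proof.* The variable
$$X(s,t)-\frac{X(s-a,t)+X(s+a,t)}{2\cosh a}$$
has variance $\tanh a$ and is uncorrelated with the field on $\{|s'-s|\ge a\}$.

Let $i_0<\dots<i_q$. Given $\mathcal G$ and the values at $z_{i_0},\dots,z_{i_{l-1}}$, the variance of $X(z_{i_l})$ is thus at least $\frac12\delta\min(i_l-i_{l-1},m-i_l)$. Its conditional probability of lying within $2\lambda\sqrt\delta$ of $X(z_{i_{l-1}})$ is at most $C\lambda\min(i_l-i_{l-1},m-i_l)^{-1/2}$. Summing over the indices gives
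$$\mathsf E\Big[\binom V{q+1}\,\Big|\,\mathcal G\Big]\le m(C\lambda\sqrt m)^q,$$
and Markov's inequality finishes the proof. $\square$

### A.2 Proof of Theorem 1

**Lower bound.** Let $\delta_0$ be dyadic and $r=c\,\delta_0\log(1/\delta_0)$. Consider the event that both $B_z$ and $B'_z$ stay within $\sqrt{\delta_0}$ of the function $u\mapsto3u/\sqrt{\delta_0}$ on $[0,r]$. By scaling and the Markov property, its probability is at least $e^{-Cr/\delta_0}$. This exceeds $\delta_0^{1/4}$ if $c$ is small.

Place $\lceil\delta_0^{-1/2}\rceil$ squares of side $r$ corner to corner along an increasing diagonal in $\mathcal X$. The events at their corners are independent. So eventually one of the squares satisfies both this event and (A.2).

In that square, for every $\delta\in[\delta_0,2\delta_0]$,
$$X(w+(0,\delta))<X(w)<X(w+(\delta,0))$$
whenever the three points belong to it. Hence $X(w+(u,\delta-u))=X(w)$ for some $0<u<\delta$. Starting at the corner, we can repeat this step $\lfloor r/\delta\rfloor$ times.

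**Upper bound.** It suffices to prove the last assertion of the theorem for dyadic $\delta$. Let $A$ be a large fixed integer, and put
$$\lambda=A^{1/20},\qquad N=\lceil240\log(1/\delta)\rceil,\qquad T=NA.$$

Suppose a monotonic subset of an isotherm has gaps at most $\delta$ and length at least $2(T+1)\delta$. Truncate it when its horizontal or vertical extent first reaches $(T+1)\delta$. By symmetry, assume that the horizontal extent does so.

Let $z$ be the corner of a $\delta$-square containing the first point. Write the points as $z+\delta(u_l,v_l)$, and put $b(u)=B_z(\delta u)/\sqrt\delta$ and $b'(v)=B_z'(\delta v)/\sqrt\delta$. The sequences $u_l,v_l$ start in $[0,1]$, stay in $[0,T+3]$, and increase by steps of at most $1$. By (A.2), eventually $b(u_l)-b'(v_l)$ stays within $1$ of a constant. We bound the probability that such sequences exist for a fixed $z$.

The *profile* of a function on an interval, or of a finite sequence, is the triple formed by its last value, maximum and minimum, each minus its first value. The profile of Brownian motion on $[0,1]$ has a bounded density. To see this, differentiate the killed heat kernel with respect to both barriers, using the reflection series for ranges above $1$ and the sine series for ranges below $1$. Consequently the profiles of $b$ on the blocks
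$$I_k=[1+(k-1)A,\,1+kA],\qquad 1\le k\le N,$$
are independent and have densities at most $CA^{-3/2}$.

Let $l_k$ be the first index with $u_{l}\ge1+kA$, and put $m_k=\lfloor v_{l_k}\rfloor$. Let $R_i$ be the largest number of nonoverlapping subintervals of $[i,i+1]$ on which $b$ oscillates by more than $\lambda$. Define $R'_i$ likewise for $b'$. Call block $k$ *spoiled* in any of these cases:

- $R_i\ge1$ for some integer $i\in I_k$;
- $m_{k-1}<m_k$, and $R'_i\ge1$ for some integer $i\in[m_{k-1},m_k]$;
- $m_{k-1}=m_k$, and $b'$ oscillates by more than $\lambda$ on $[v_{l_{k-1}},v_{l_k}]$.

At most $3\sum_{i\le T+3}(R_i+R'_i)$ blocks are spoiled. The $R_i,R_i'$ are independent, and the strong Markov property gives $\mathsf P(R_i\ge j)\le(Ce^{-c\lambda^2})^j$. For large $A$, the exponential Markov inequality shows that at most $N/10$ blocks are spoiled, except with probability $e^{-N/60}$.

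If block $k$ is not spoiled, the profile of $b$ on $I_k$ is within $C\lambda$ of the profile of $b'$ on $[m_{k-1},m_k]$. Indeed, each is within $C\lambda$ of the profile of the corresponding sequence $b(u_l)$ or $b'(v_l)$, $l_{k-1}\le l\le l_k$, and these two profiles differ by at most $2$.

Now condition on $b'$. There are at most $(CA)^{N+1}$ nondecreasing sequences $(m_k)$ and $2^N$ sets of blocks. The probability that, for some such choice, at least $0.9N$ profiles agree in this way is at most
$$(CA)^{N+1}\,2^N\,(C\lambda^3A^{-3/2})^{0.9N}\le e^{-N}$$
for large $A$. The total probability is $O(\delta^4)$. There are $O(\delta^{-2})$ corners $z$, so the Borel–Cantelli lemma applies. $\square$

### A.3 Proof of Theorem 2

Fix $0<\epsilon\le1/4$ and an integer $M$, and put $r_j=M^{-j}$. Call $j$ *regular for $z$* if, for every level $x$ and every line $\ell$, the set
$$\{w\in\mathcal I_x:\ |w-z|\le r_j,\ \operatorname{dist}(w,\ell)\le2r_{j+1}\}$$
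can be covered by at most $M^{1/2+\epsilon}$ of the $r_{j+1}$-squares.

**Lemma 2.** *Let $M\ge M_0(\epsilon)$. Almost surely there is $k_0$ such that, for all $k\ge k_0$ and all $z\in\mathcal X$, at most $\epsilon k$ of the indices $1,\dots,k$ fail to be regular for $z$.*

*Proof.* Constants here do not depend on $M$. Fix an $r_k$-square. For $j\le k$, let $Q_j$ be the union of the $r_j$-square containing it and that square's eight neighbours. Put $\lambda=M^{\epsilon/3}$.

*Oscillations.* Let $O_j$ be the largest oscillation of $X$ on an $r_{j+1}$-square in $Q_j$, divided by $\sqrt{r_{j+1}}$. By (A.1), $\mathsf EO_j\le C\sqrt{\log M}$.

The sum $\sum_{j\le k}O_j$ is a supremum of centred Gaussian variables
$$\sum_{j\le k} r_{j+1}^{-1/2}\big(X(w_j)-X(w'_j)\big),\qquad |w_j-w'_j|\le r_{j+1}.$$
The covariance function is Lipschitz, so terms $i$ and $j$ have covariance at most $CM^{-|i-j|/2}$. The variances are therefore at most $Ck$. For large $M$, the Borell–TIS inequality gives
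$$\mathsf P\big(\#\{j\le k:O_j>\lambda\}\ge\epsilon k/2\big)\le e^{-c\epsilon^2\lambda^2k}\le M^{-3k}.$$

*Lattice values.* Let $A_j$ be the event that, for some $x$ and $\ell$, more than $M^{1/2+\epsilon}$ points $w\in Q_j\cap r_{j+1}\mathbb Z^2$ satisfy
$$\operatorname{dist}(w,\ell)\le3r_{j+1},\qquad |X(w)-x|\le\lambda\sqrt{r_{j+1}}.$$
Let $\mathcal F_j$ be generated by the field on $r_j\mathbb Z^2$. Then $A_j\in\mathcal F_{j+1}$.

After widening the tube around $\ell$ by a constant factor, it suffices to consider $CM^2$ lines. Take one with slope in $[-1,1]$; the others are symmetric. Its tube contains $O(1)$ lattice points on each vertical line. Discard the $O(1)$ points with abscissa in $r_j\mathbb Z$. The rest are covered by $O(1)$ families as in Lemma 1, with $m=M$, $\delta=r_{j+1}$ and $\mathcal G\supset\mathcal F_j$.

Apply that lemma with $y=cM^{2\epsilon/3}$ and a large $q$. For large $M$ we obtain $\mathsf P(A_j\mid\mathcal F_j)\le M^{-8/\epsilon}$. So at least $\epsilon k/2$ of $A_1,\dots,A_k$ occur with probability at most $2^kM^{-4k}\le M^{-3k}$.

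If $O_j\le\lambda$ and $A_j$ fails, then $j$ is regular for every point of the fixed square. A union bound over the $O(M^{2k})$ squares meeting $\mathcal X$ and the Borel–Cantelli lemma complete the proof. $\square$

Let $E\subset\mathcal I_x$. Let $E_n$ consist of those $z\in E$ for which there is a line $\ell$ such that, for all $j\ge n$, the points of $E$ within $r_j$ of $z$ lie within $r_{j+1}$ of $\ell$. Every point with a tangent belongs to some $E_n$.

Consider the tree of half-open lattice squares of sides $r_1,r_2,\dots$ that meet $E_n$. Each vertex has at most $M^2$ children. A vertex of generation $j\ge n$ has at most $4M^{1/2+\epsilon}$ children if it contains a point of $E_n$ for which $j$ is regular.

Descend from generation $1$ by choosing children uniformly. By Lemma 2, for large $k$ each vertex of generation $k+1$ is reached from its ancestor with probability at least
$$(4M^{1/2+\epsilon})^{-k}M^{-2(\epsilon k+n)}.$$
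The number of such vertices is at most a constant times the reciprocal. Hence
$$\dim_HE_n\le\tfrac12+3\epsilon+\frac{\log4}{\log M}.$$
Take the union over $n$. Then let $M\to\infty$, and let $\epsilon\to0$ along a sequence. $\square$

### A.4 Common subsequences of random walks

Both crossings in the definition of $\xi_M$ traverse the edges $(0,1),\dots,(M-1,M)$ in order, so $\xi_M\ge M$. Also, $\xi_M$ is at most the duration of a crossing, which has mean $M^2$ and finite variance. Thus $1/2\le\gamma\le1$.

**Lemma 3.** *Let $0<\epsilon<1$. Run two independent simple random walks from $0$ until they first hit $m$. Except with probability negligible in $1/m$, their words have a common subsequence of length at least $m^{2\gamma-\epsilon}$.*

*Proof.* Choose $M$ with $\mu:=\mathsf E\xi_M\ge M^{2\gamma-\epsilon/2}$. The skeletons of two $M^k$-crossings on $M^{k-1}\mathbb Z$ are rescaled $M$-crossings. Match their words optimally, using only the skeletons. The matched edges carry independent pairs of $M^{k-1}$-crossings.

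By induction, $\xi_{M^k}$ stochastically dominates generation $k$ of a Galton–Watson process with offspring law $\xi_M$. That generation has mean $\mu^k$ and second moment $O(\mu^{2k})$. The Paley–Zygmund inequality gives $\mathsf P(\xi_{M^k}\ge\mu^k/2)\ge c$ for all $k$.

Take $k$ maximal with $M^k\le m^{1-\epsilon/8}$. Then $\mu^k/2\ge m^{2\gamma-\epsilon}$ for large $m$. Each walk makes at least $\lfloor m^{\epsilon/8}\rfloor$ independent first passages from $lM^k$ to $(l+1)M^k$, and each passage ends with an $M^k$-crossing. The probability that all pairs of these crossings fail is at most $(1-c)^{\lfloor m^{\epsilon/8}\rfloor}$. $\square$

For finite integer sequences $a,b$, let $K(a,b)$ be the largest $k$ for which there are indices $i_1<\dots<i_k$ and $j_1<\dots<j_k$ with $|a_{i_l}-b_{j_l}|\le1$. For independent simple random walks put $K_n=K(S[0,n],S'[0,n])$.

**Lemma 4.** *For every $\epsilon>0$, the probability $\mathsf P(K_n>n^{\gamma+\epsilon})$ is negligible in $1/n$, uniformly in the starting points.*

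*Proof.* Put $D=\lceil\sqrt n\log n\rceil$. A walk from $0$ leaves $[-D,D]$ by time $n$ with negligible probability.

*The mean for walks from $0$.* Take two $6D$-crossings. Their skeletons on $3\mathbb Z$, divided by $3$, are $2D$-crossings. Under the law of a $2D$-crossing, a path of $n$ steps in $[-D,D]$ has $1+S_n/(2D)\ge1/2$ times its unconditioned probability.

Match the first $n+1$ skeleton positions as in the definition of $K$. Two pieces starting at distance $0$ or $3$ share a directed edge with probability at least $c$, whatever their exit directions. Hence $\mathsf E\xi_{6D}\ge c\,\mathsf EK_n-o(1)$. By (6.1),
$$\mathsf EK_n\le n^{\gamma+o(1)}.\tag{A.4}$$

*A tail bound.* We use the argument of Khas'minskii (1959). Let $\Phi\ge0$ be a function of finite sequences that is monotone under extension, subadditive under concatenation, and at most $1$ on single letters. If $\sup_x\mathsf E_x\Phi(S[0,n])\le\mu$ with $\mu>0$, then
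$$\mathsf P_x\big(\Phi(S[0,n])>k(2\mu+1)\big)\le2^{-k}.\tag{A.5}$$
To see this, cut the walk into successive blocks, ending a block as soon as its value exceeds $2\mu$. Every block has value at most $2\mu+1$, so the event requires $k$ completed blocks. By the strong Markov property and Markov's inequality, each further block is completed by time $n$ with conditional probability at most $1/2$.

*Conclusion.* Both $K(\cdot,b)$ and
$$F(b)=\sup_x\mathsf E_xK(S[0,n],b)$$
have the properties required of $\Phi$. Moreover, $F$ is translation invariant.

If $b$ takes values in $[-D,D]$, the supremum may be restricted to $|x|\le D+1$. A walk from $0$ hits any such $x$ within $D^2$ steps with probability at least $c$. Thus $cF(b)\le\mathsf E_0K(S[0,2D^2],b)$. By (A.4), $\mathsf EF(S'[0,n])\le n^{\gamma+o(1)}$ for every starting point.

Take $k=\lceil n^{\epsilon/3}\rceil$. Apply (A.5) first to $F$, and then, conditionally on $S'$, to $K(\cdot,S'[0,n])$. This gives $K_n\le n^{\gamma+2\epsilon/3+o(1)}$ except with probability $2^{1-k}$. $\square$

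### A.5 Proof of Theorem 3

#### Part (a)

For dyadic $\delta$, a *chain* is a sequence of distinct $\delta$-squares that all meet one isotherm and whose corners are nondecreasing in both coordinates. It is *strict* if the corners increase strictly in both coordinates.

Let $w(\delta)$ and $\bar w(\delta)$ be the maximal lengths of a chain and of a strict chain. Put
$$\omega=\limsup_{\delta\to0}\frac{\log w(\delta)}{\log(1/\delta)},\qquad\bar\omega=\limsup_{\delta\to0}\frac{\log\bar w(\delta)}{\log(1/\delta)}.$$
Both are at most $1$. For dyadic $r\ge\delta$, the $r$-squares containing the members of a chain form a chain.

A monotonic subset of an isotherm is covered by $w(\delta)$ of the $\delta$-squares. A design with gaps at least $\delta$ has at most three points in each. So it suffices to prove
$$\omega\le\gamma\quad\text{almost surely}.\tag{A.6}$$

*Step 1: $\bar\omega\le\frac23\omega+\frac13\gamma$.* Take a dyadic $r\asymp\delta^{2/3}$ and put $h=\sqrt\delta/\log(1/\delta)$. For small $\delta$ we have $\rho(h)<\delta$ and $r^{0.9}+\delta<h/4$.

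Consider a strict chain at level $x$ inside an $r$-square with corner $z$. Choose a point of $\mathcal I_x$ in every second member. These points $z+(u_l,v_l)$ increase by at least $\delta$ in each coordinate. Let $y\in\delta\mathbb Z$ be nearest to $X(z)-x$. Eventually $|y|\le1$ and, by (A.2),
$$|y+B_z(u_l)-B'_z(v_l)|<h/4 .$$

For each $l$, the value $B'_z(v_l)$ is at distance at least $h/4$ from one of the lattices $h\mathbb Z$ and $h(\mathbb Z+\frac12)$. Then $y+B_z(u_l)$ and $B'_z(v_l)$ lie in the same open interval between neighbouring points of that lattice. The current positions of the two skeletons therefore differ by at most one step.

By (A.3), both skeletons have started for every $l$ except possibly the first, and different $l$ correspond to different skeleton indices. Step durations are independent with mean $h^2/2$. So, except with negligible probability, each skeleton makes at most
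$$n=\lceil4r/h^2\rceil=\delta^{-1/3+o(1)}$$
steps by time $r$.

Apply Lemma 4 to both lattices and to the polynomially many pairs $(z,y)$. For each $\epsilon>0$, eventually every strict chain in an $r$-square has at most $\delta^{-\gamma/3-\epsilon}$ members. Hence $\bar w(\delta)\le w(r)\,\delta^{-\gamma/3-\epsilon}$, which proves Step 1.

*Step 2: $\omega\le\max(\bar\omega,1/2)$.* Fix $0<\epsilon<1$ and take a dyadic $m\asymp\delta^{-\epsilon}$. Group the members of a chain by the $m\delta$-squares containing them. There are at most $w(m\delta)$ groups.

Let $\eta>0$, and use (A.1) and Lemma 1 with $\lambda=y=\delta^{-\eta/3}$. They show that eventually a group contained in one row or one column has at most $\sqrt m\,\delta^{-\eta}$ members.

Any other group has at most $2m$ members, and its last corner exceeds its first in both coordinates. The first members of these groups form a strict chain. Therefore
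$$w(\delta)\le2m\,\bar w(\delta)+\sqrt m\,\delta^{-\eta}\,w(m\delta).$$
Letting $\eta\to0$ gives
$$\omega\le\max\{\bar\omega+\epsilon,\ (1-\epsilon)\omega+\epsilon/2\}.$$
If $\omega>1/2$, the second entry is smaller than $\omega$. So $\omega\le\bar\omega+\epsilon$ for every $\epsilon$, which proves Step 2.

Since $\gamma\ge1/2$, the two steps imply (A.6).

#### Part (b)

For dyadic $h$, an *$(x,h)$-gate* is a rectangle $[s_0,s_1]\times[t_0,t_1]\subset\mathcal X$ with sides at most $\rho(h)$ such that, for some sign $e=\pm1$,
$$|X(s_0,t_0)-x|\le\frac h{10},\qquad e\big(X(s_1,t_0)-x\big)\ge\frac h2,\qquad e\big(X(s_0,t_1)-x\big)\le-\frac h2 .$$
A gate meets $\mathcal I_x$. By Hölder continuity, for each $\epsilon>0$ its sides are at least $h^{2+\epsilon}$ once $h$ is small, uniformly over all gates.

*Step 1: subdividing a gate.* Fix $0<\epsilon\le1/4$. Let $h'$ be the largest dyadic number not exceeding $h^{1+\epsilon}$. We claim that eventually, for all $x$, every $(x,h)$-gate contains at least $(h/h')^{2\gamma-\epsilon}$ of the $(x,h')$-gates, arranged in increasing order and separated by at least $(h')^{2+\epsilon}$ in each coordinate.

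Assume $e=1$; the other sign is symmetric. Choose $z\in h^6\mathbb Z^2$ in the gate, within $h^6$ of its corner. Let $y\in h^2\mathbb Z$ be nearest to $X(z)-x$. By Hölder continuity of order $1/3$, moving a point by $h^6$ changes $X$ by $O(h^2)$. Hence $|y|\le0.11h$. By (A.2), eventually
$$\big|X(z+(u,v))-x-(y+B_z(u))+B'_z(v)\big|\le h'/20,\qquad0\le u,v\le\rho(h).\tag{A.7}$$

The gate inequalities imply that $y+B_z$ and $B'_z$ both exceed $h/4$ before $u$ and $v$ reach the far sides of the gate. Both start below $h/8$. Consider their passages from the first visit of $h/8$ to the first visit of $h/4$. For fixed $(z,y)$, the skeletons of these passages on $h'\mathbb Z$ are independent simple random walks, run until they have advanced $h/(8h')$ steps.

Apply Lemma 3 with $\epsilon/2$ to the polynomially many pairs $(z,y)$. Eventually the two words have a common subsequence of length at least $2(h/h')^{2\gamma-\epsilon}$.

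A matched edge, traversed during $[u,u']$ and $[v,v']$, gives the rectangle $z+[u,u']\times[v,v']$. By (A.3) and (A.7), it is an $(x,h')$-gate. Keep every second one. The omitted gates provide the separation, and the claim follows.

*Step 2: a first gate.* Let $\min X<x<\max X$ on $\mathcal X$. Take interior points with values on opposite sides of $x$, and join them by a horizontal and a vertical segment. By Theorem 1, $X$ is constant on no such segment. After a small perturbation, the value at the bend therefore differs from $x$. So the endpoints of one segment have values strictly on opposite sides of $x$. By symmetry, assume that this segment is horizontal and that $X$ goes from below $x$ to above $x$.

Put $H=h^{0.9}$ and $r=h^{1.7}$. Eventually the following hold for all $z\in h^6\mathbb Z^2\cap\mathcal X$:

- (A.2) holds for this $r$;
- $B_z$ satisfies (A.3) for both $h$ and $H$;
- $|B_z'|\le H/4$ on $[0,\rho(h)]$;
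- $B'_z(v')-B'_z(v)=h$ for some $0\le v<v'\le\rho(h)$.

For the last property, split $[0,\rho(h)]$ into blocks of length $h^2$. Each block independently has an increment above $h$ with probability at least $c$.

For small $h$, the segment contains a piece on which $X$ goes from $x-H$ to $x+H$ while staying between these values. Let $z\in h^6\mathbb Z^2$ be within $h^6$ of its left endpoint, below it and to its left. The piece has length at most $r/2$. Otherwise, by (A.2), $B_z$ would oscillate by at most $3H$ on an interval of length $\rho(H)$.

Thus $g=X(z)-x+B_z$ goes from below $-H/2$ to above $H/2$ during $[0,r]$. Take $v,v'$ as in the last property. Let $u'$ be the first time $g$ equals $B'_z(v')$, and let $u$ be the last earlier time it equals $B'_z(v)$. The oscillation of $g$ on $[u,u']$ is $h$, so $u'-u\le\rho(h)$.

By (A.2), $z+[u,u']\times[v,v']$ is an $(x,h)$-gate. Such gates therefore exist for all sufficiently small dyadic $h$.

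*Step 3: a Cantor set.* Start with an $(x,h_0)$-gate, where $h_0$ is small enough for Step 1. Subdivide repeatedly, with $h_{k+1}=h_k'$. The limit set is compact, strictly monotonic, and contained in $\mathcal I_x$.

Distribute unit mass equally at each subdivision. Gates of generation $k$ have mass at most $(h_k/h_0)^{2\gamma-\epsilon}$ and mutual distance at least $h_k^{2+\epsilon}$. Also $h_{k+1}\ge h_k^{1+2\epsilon}$.

A set of diameter $d\in[h_{k+1}^{2+\epsilon},h_k^{2+\epsilon})$ meets at most one gate of generation $k$. Its mass is therefore at most $Cd^{\gamma_\epsilon}$, where
$$\gamma_\epsilon=\frac{2\gamma-\epsilon}{(2+\epsilon)(1+2\epsilon)}.$$
By the mass distribution principle, the limit set has dimension at least $\gamma_\epsilon$.

*Step 4: attaining $\gamma$.* By Step 1 with $\epsilon=1/4$, every sufficiently small gate contains arbitrarily small gates. It therefore contains a set as in Step 3 for every $\epsilon=1/i$, $i\ge4$.

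Choose gates $G_4\supset G_5\supset\cdots$ shrinking to a point, such that $G_i$ also contains a gate strictly below and to the left of $G_{i+1}$. In that gate place a set of dimension at least $\gamma_{1/i}$. The union of these sets and the limit point is a compact, strictly monotonic subset of $\mathcal I_x$. Its dimension is at least $\gamma$, and equals $\gamma$ by part (a).

Lower box dimension is at least Hausdorff dimension. Maximal $\delta$-separated subsets of this set therefore give $N_x(\delta)\ge\delta^{-\gamma-o(1)}$, where the $o(1)$ term may have either sign. Together with part (a), this proves (b). $\square$

### A.6 Proof of Theorem 4

**The bound $\gamma\ge3/4$.** Let $\mathcal Z_x$ be the family of $\delta$-squares contained in $\mathcal X$ that meet $\mathcal I_x$. Label each by the length of the longest chain in $\mathcal Z_x$ ending at it. Squares with equal labels form a decreasing sequence.

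The field $X(-s,t)$ has the same law as $X$, so (A.6) also bounds decreasing sequences. Almost surely, therefore,
$$\sup_x|\mathcal Z_x|\le\delta^{-2\gamma-o(1)}.$$

On the other hand,
$$\Sigma_\delta:=\sum_{Q\subset\mathcal X}\operatorname{osc}_QX=\int|\mathcal Z_x|\,dx\le\operatorname{osc}_{\mathcal X}X\cdot\sup_x|\mathcal Z_x|,$$
where the sum runs over $\delta$-squares. We have $\mathsf E\Sigma_\delta\ge c\delta^{-3/2}$ and, by (A.1), $\mathsf E\Sigma_\delta^2\le C\delta^{-3}$.

By the Paley–Zygmund inequality, $\Sigma_\delta\ge c\delta^{-3/2}/2$ has probability bounded away from zero. With positive probability it thus holds for infinitely many dyadic $\delta$. Hence $2\gamma\ge3/2$.

**The bound $\gamma<1$.** We use the fact that a Lipschitz curve is nearly straight at most scales, in the spirit of Jones (1990). Fix $M$ as in Lemma 2 for $\epsilon=1/4$, so large that $3M^{3/4}\le M/4$.

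Let $E\subset\mathcal I_x$ be monotonic, and put $U=\{s+t:(s,t)\in E\}$. There is a nondecreasing $1$-Lipschitz function $f$ on $\mathbb R$ such that $E=\Gamma(U)$, where $\Gamma(u)=(f(u),u-f(u))$.

For a half-open $M$-adic interval $I$ of length $r_j$, let $p_I\in[0,1]$ be the slope of the chord of $f$ over $I$. With sums over the $M$ children $J$ of $I$, put
$$\phi(I)=2-p_I^2\in[1,2],\qquad V_I=\frac1M\sum_J(p_J-p_I)^2 .$$
Since $p_I$ is the average of the $p_J$,
$$\sum_J\phi(J)=M\big(\phi(I)-V_I\big)\le M\phi(I).\tag{A.8}$$

Put $\vartheta=1-M^{-2}/2$. We claim that, if $j$ is regular for some point of $\Gamma(I\cap U)$, then
$$\sum_{J\cap U\ne\emptyset}\phi(J)\le M\vartheta\,\phi(I).\tag{A.9}$$

If $V_I>M^{-2}$, this follows from (A.8). Otherwise, by the Cauchy–Schwarz inequality, $f$ is within $r_{j+1}$ of its chord at the subdivision points, and hence within $2r_{j+1}$ of it on $I$. So $\Gamma(I)$ has diameter at most $r_j$ and lies within $2r_{j+1}$ of a line.

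By regularity, $\Gamma(I\cap U)$ is then covered by $M^{3/4}$ of the $r_{j+1}$-squares. The image of each under $(s,t)\mapsto s+t$ meets at most three children. At most $M/4$ children meet $U$, so the left side of (A.9) is at most $M/2$. This proves the claim.

Descend the tree of intervals meeting $U$, choosing children with probabilities proportional to $\phi$. By (A.8), (A.9) and Lemma 2, for large $k$ each interval of generation $k+1$ is reached from its ancestor in generation $1$ with probability at least $\frac12M^{-k}\vartheta^{-3k/4}$. There are thus $O(M^k\vartheta^{3k/4})$ such intervals, and
$$\dim_HE\le1-\frac{3\log(1/\vartheta)}{4\log M}<1 .$$
Applying this to the set from Theorem 3(b) gives $\gamma<1$.

**Common subsequences.** Since $L_n\le K_n$, Lemma 4 gives $\limsup\log L_n/\log n\le\gamma$ almost surely.

For the reverse inequality put $m=\lfloor n^{1/2-\epsilon}\rfloor$. Both walks hit $m$ by time $n$, except with probability $O(n^{-\epsilon})$. A common subsequence of their words gives a common subsequence of positions of the same length. By Lemma 3, $L_n\ge m^{2\gamma-\epsilon}$ except with probability $O(n^{-\epsilon})$.

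Apply the Borel–Cantelli lemma along powers of $2$, use the monotonicity of $L_n$, and let $\epsilon\to0$. $\square$
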